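# Langevin Monte Carlo versus Gaussian Approximations for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin Monte Carlo Thompson Sampling (LMC-TS) was proposed because a Gaussian can be a poor substitute for the posterior, yet its regret guarantee only matches that of Gaussian Thompson sampling. We determine how large its advantage can be. Consider logistic contextual bandits with horizon $T$, fixed dimension $d\ge2$, adaptively chosen arm sets, and a parameter of polylogarithmic norm. We prove that LMC-TS has regret $\widetilde O(\sqrt T)$. In contrast, the best worst-case regret of any Gaussian sampler, with mean and covariance chosen arbitrarily from the history, is $\widetilde\Theta(T^{2/3})$. For $d\ge3$, mixtures of boundedly many Gaussians do no better. If arms may carry known offsets, the best Gaussian rate becomes $\widetilde\Theta(T^{(d^2+1)/(d^2+2)})$, an exponent that comes from John's ellipsoid theorem. The Laplace approximation itself has linear regret under every fixed tuning. All these separations occur with smooth, strongly log-concave posteriors.

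## 1 Introduction

In a contextual bandit, an agent repeatedly chooses among arms described by features and sees only the reward of its choice. Thompson sampling draws a parameter from a posterior and plays the best arm for that parameter. Outside the linear model the posterior rarely has a closed form, and it is usually replaced by a Gaussian fitted by the Laplace method, variational inference or moment matching.

Xu et al. (2022) proposed to sample the posterior by Langevin Monte Carlo instead. They argued that a Gaussian approximation has an irreducible error, so that its covariance must be designed anew for each problem. Their theorem, however, concerns linear bandits, where the posterior is Gaussian, and it matches the bound of Agrawal and Goyal (2013). It leaves open whether LMC-TS ever has lower regret than a well-designed Gaussian sampler.

Logistic bandits are the natural test. Gaussian samplers have $\sqrt T$ guarantees there, but the bounds involve the inverse of the smallest slope of the link function, which is exponential in the parameter norm $S$ (Abeille and Lazaric, 2017; Kveton et al., 2020). In the recent analysis of Perneczky et al. (2026), this quantity governs the length of a warm-up. Exact Thompson sampling avoids it in Bayesian regret (Neu et al., 2022). Frequentist guarantees are also known for tempered posteriors (Jaiswal et al., 2026) and for posteriors with an added optimism term (Zhang, 2022; Huix et al., 2023). Upper bounds alone cannot tell whether Gaussians are really worse.

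The negative results that we know of concern particular samplers. Phan et al. (2019) construct approximations with small divergence and linear regret. Hamidi and Bayati (2020) show that linear Thompson sampling can fail without variance inflation. Weaknesses of the Laplace approximation are observed empirically by Dumitrascu et al. (2018) and studied for multi-armed bandits in arXiv:2612.39248. None of these results excludes a better choice of mean and covariance.

**Our approach:** We prove lower bounds for all such choices at once. An arm that almost never pays is costly to play and teaches almost nothing, so a good sampler must nearly always stay on one side of the corresponding hyperplane. It must also visit every plausible parameter, including those close to such hyperplanes. The posterior can do both, because it can be flat on a convex region and fall steeply outside it. A Gaussian cannot, and the geometry of the region determines the price.

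**Contributions** are as follows.

- We prove an $\widetilde\Omega(T^{2/3})$ lower bound for every Gaussian sampler, and for bounded mixtures, with two arms per round. With offsets, the bound for Gaussians rises to $\widetilde\Omega(T^{(d^2+1)/(d^2+2)})$.
- We construct Gaussian samplers that attain both exponents.
- We prove a frequentist $\sqrt T$ bound for LMC-TS that is polynomial in $S$ in each fixed dimension.
- We give lower bounds with arm sets fixed in advance, including linear regret for the Laplace approximation.

For fixed $d\ge2$ and $S=\log^5T$, the worst-case regrets are as follows, up to polylogarithmic factors.

| Sampler | Standard logistic model | Model with offsets |
|---|---|---|
| LMC-TS | $T^{1/2}$ | $T^{1/2}$ |
| Best Gaussian sampler | $T^{2/3}$ | $T^{(d^2+1)/(d^2+2)}$ |
| Best-tuned Laplace approximation | $T$ | $T$ |

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $\|x\|_V=\sqrt{x^\top Vx}$. The standard normal upper tail is $\bar\Phi$, and $\mu(y)=1/(1+e^{-y})$. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ depend only on $d$. Their values may change between occurrences.

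## 2 Preliminary

**Logistic Contextual Bandits** An arm is a pair $a=(x,o)$ of a feature $\|x\|\le1$ and a known offset $|o|\le S$, where $S\ge1$. Its logit and mean reward under a parameter $\theta$ are
$$h(a,\theta)=x^\top\theta+o,\qquad f(a,\theta)=\mu(h(a,\theta)).$$
In the *standard model* all offsets are zero, and we identify $a$ with $x$. Offsets arise, for example, when one learns a correction to an existing score. The *null arm* $0=(0,0)$ has mean $1/2$ under every parameter.

In round $t$, an adversary chooses a finite arm set $\mathcal X_t$ using the history. The agent plays $a_t\in\mathcal X_t$ and receives $r_t\sim\mathrm{Ber}(f(a_t,\theta^*))$, where $\|\theta^*\|\le S$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big[\max_{a\in\mathcal X_t}f(a,\theta^*)-f(a_t,\theta^*)\Big].$$
The negative log-likelihood and its regularized version are
$$\ell_t(\theta)=\sum_{j<t}\Big[\log\big(1+e^{h(a_j,\theta)}\big)-r_jh(a_j,\theta)\Big],\qquad L_t(\theta)=\ell_t(\theta)+\lambda\|\theta\|^2,$$
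and $\widehat\theta_t$ is the minimizer of $L_t$.

**Gaussian Thompson Sampling** A *sampler* computes a distribution $Q_t$ from the history, without using $\mathcal X_t$. It then draws a fresh $\theta_t\sim Q_t$ and plays a maximizer of $h(\cdot,\theta_t)$ over $\mathcal X_t$. The history contains all earlier arm sets, samples, arms and rewards, and any random numbers used to fit $Q_t$. The sampler may know $d$, $S$ and $T$.

A sampler is *$M$-Gaussian* if every $Q_t$ is a mixture of at most $M$ Gaussians with positive definite covariances. It is *Gaussian* if $M=1$. There is no restriction on how the weights, means and covariances are computed.

A sampler is *posterior-based* if $Q_t$ is determined by the function $\ell_t-\ell_t(0)$ through a rule that does not depend on $t$. This covers the optimal variational Gaussian and moment matching, with any fixed prior, temperature and inflation. It also covers the *Laplace sampler*
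$$Q_t=\mathcal N\big(\widehat\theta_t,\ \sigma^2\,\nabla^2L_t(\widehat\theta_t)^{-1}\big).\tag{1}$$

**Langevin Monte Carlo Thompson Sampling** The algorithm of Xu et al. (2022) starts from $\theta_0=0$. It obtains $\theta_t$ from $\theta_{t-1}$ by $K$ updates
$$\theta\leftarrow\theta-\eta\nabla L_t(\theta)+\sqrt{2\eta\beta^{-1}}\,\xi,\tag{2}$$
each with an independent $\xi\sim\mathcal N(0,I)$. The target of these updates is $\pi_t\propto e^{-\beta L_t}$.

## 3 Limits of Gaussian Thompson Sampling

Our instances offer the null arm together with arms of two kinds. A *wall arm* has mean reward at most $T^{-2}$ under every candidate parameter. A *test arm* is slightly better than the null arm under one candidate and slightly worse under the others.

We show that every Gaussian either plays some wall arm with probability at least $p$, or plays some test arm with probability at most $q$. The first failure costs about $pT$. The second leaves a gap of order $1/\sqrt{qT}$ undetected and costs about $\sqrt{T/q}$. The exponent of the regret therefore follows from the relation between $p$ and $q$. The proofs are in Appendix A.

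### 3.1 Implication to Logistic Bandits

In the standard model the wall arms cut out a cone, and $q$ is of order $Mp$.

**Theorem 3.1.** Let $M=1$ and $d\ge2$, or let $M\ge2$ and $d\ge3$. Suppose $T\ge CM^3$ and $S\ge CM^2\log^2T$. For every $M$-Gaussian sampler there is an instance of the standard model, with two arms per round, on which
$$R(T)\ge\frac{c\,T^{2/3}}{M^5\log T}.$$

Thus no design of the mean and covariance improves on the $T^{2/3}$ rate familiar from forced exploration (Langford and Zhang, 2007).

Taking $T=\lfloor e^{\sqrt{S/C}}\rfloor$ gives a second reading. Suppose a Gaussian sampler has a worst-case guarantee of the form $\mathrm{poly}(S,\log T)\,(\sqrt T+F(S))$. Then $F(S)\ge e^{c\sqrt S}$ for large $S$.

### 3.2 Implication to Logistic Bandits with Offsets

With offsets the wall arms can cut out a simplex. Its vertices are $d$ times as far from its center as its facets are, so $q$ is about $p^{d^2}$.

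**Theorem 3.2.** Let $d\ge1$, $T\ge Cd^2$ and $S\ge Cd\log^2T$, and allow offsets.

(a) For every Gaussian sampler there is an instance with two arms per round on which
$$R(T)\ge\frac{c\,T^{(d^2+1)/(d^2+2)}}{d^2\log T}.$$

(b) For every posterior-based Gaussian sampler there is an instance whose arm sets are fixed in advance and on which
$$R(T)\ge\frac{c\,T^{d^2/(d^2+1)}}{1+\sqrt{\log T}/d}.$$

**Remark 3.3.** In Theorems 3.1 and 3.2(a), the adversary does not use $\theta^*$, and the bound holds for all $\theta^*$ in a ball of radius one. Under the uniform prior on $S\mathbb B$, the Bayesian regret is therefore at least $S^{-d}$ times the stated bound. Exact Thompson sampling with two arms per round has Bayesian regret $O(\sqrt{dT\log(ST)})$ (Neu et al., 2022). So for fixed $d$ and polylogarithmic $S$, the separation persists under a correctly specified prior.

### 3.3 Implication to the Laplace Approximation

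The Laplace sampler does much worse than the best Gaussian, already in the plane and without offsets or adaptivity.

**Theorem 3.4.** Let $d\ge2$, $T\ge C$ and $S\ge C\log^4T$. For every $\lambda,\sigma>0$, possibly depending on $d,S,T$, there is an instance of the standard model on which the sampler (1) has $R(T)\ge cT$. Its arm sets are fixed in advance and contain at most two arms.

## 4 Theoretical Analysis of LMC-TS and the Best Gaussian Samplers

We now turn to upper bounds, which are proved in Appendix B. Throughout, let
$$\lambda=S^{-2},\qquad\gamma=12d\log T.$$

**Theorem 4.1.** Let $T\ge2$. Run LMC-TS with $\beta^{-1}=\gamma$, $\eta=1/(4dS^2T^3)$ and $K=\lceil4\gamma S^4T^3\rceil$. On every instance, with or without offsets,
$$R(T)\le(Cd^3S\log T)^{d+2}\sqrt T.$$

The exponent $1/2$ is optimal by the usual two-armed lower bound. The factor in front is exponential in $d$, but it still allows the dimension to grow slowly. Take $d=\lceil\sqrt{\log T}\rceil$ and $S=Cd\log^2T$, with offsets. Then LMC-TS has regret $T^{1/2+o(1)}$. By Theorem 3.2, every Gaussian sampler has worst-case regret $\Omega(T/\log^2T)$, and every posterior-based one has regret $\Omega(T)$ on some sequence of arm sets fixed in advance.

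To match the lower bounds, define the convex bodies
$$\mathcal C_t(u)=\{\theta:L_t(\theta)\le L_t(\widehat\theta_t)+u\},\qquad u>0.$$
Let $m_t+A_t\mathbb B$ be the ellipsoid of largest volume inside $\mathcal C_t(\gamma)$. With independent $\xi\sim\mathcal N(0,I)$ and $\zeta\sim\mathcal N(0,1)$, consider the two Gaussian samplers
$$\theta_t=m_t+z^{-1}A_t\xi,\qquad z^2=\frac{2\log T}{d^2+2},\tag{3}$$
$$\theta_t=(1+\zeta/z)\,m_t+z^{-3}A_t\xi,\qquad z^2=\frac23\log T.\tag{4}$$

**Theorem 4.2.** Let $T\ge2$. On every instance with offsets, the sampler (3) satisfies
$$R(T)\le C_d(S\log T)^{d+3}\,T^{(d^2+1)/(d^2+2)}.$$
On every instance of the standard model, the sampler (4) satisfies
$$R(T)\le C_d(S\log T)^{d+3}\,T^{2/3}.$$

**Remark 4.3.** The sampler (4) explains why the two models differ. Without offsets only the direction of $\theta_t$ matters. With probability about $T^{-1/3}$, the factor $1+\zeta/z$ is nearly zero and the small second term determines the direction. A single Gaussian can thus imitate forced exploration. Offsets remove this scale invariance.

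**Remark 4.4.** Like Xu et al. (2022), we use the saturated-arm argument of Agrawal and Goyal (2013). We combine it with a standard likelihood-ratio bound (see Zhang, 2006), the self-concordance of the logistic loss (Bach, 2010; Faury et al., 2020), and sums of confidence widths as in Russo and Van Roy (2013). We apply the argument to squared widths, so that an optimism probability $q$ costs a factor $q^{-1/2}$ rather than $q^{-1}$. This is needed to match the lower bounds. The uninformative null arm in those lower bounds is borrowed from apple tasting (Helmbold et al., 2000).

## 5 Conclusions

We showed that the parity between LMC-TS and Gaussian Thompson sampling in linear bandits becomes a polynomial separation in logistic bandits, and we found its exact exponents. The separation requires no multimodality, and no redesign of the Gaussian removes it.

Three limitations remain. The tight lower bounds use adaptive arm sets, and our bounds for arm sets fixed in advance cover narrower classes of samplers. The upper bounds are exponential in the dimension. Finally, the epoch length in Theorem 4.1 is polynomial but has not been optimized.

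## A Proof of the Regret Lower Bounds

An *$(n,\epsilon)$-system* consists of balls $\Theta_1,\dots,\Theta_n\subseteq S\mathbb B$ of radius one, wall arms $w_1,\dots,w_n$, and test arms $v_1,\dots,v_n$. We require, for all $i,j$ and all $\theta\in\Theta_j$,
$$h(w_i,\theta)\le-2\log T,\qquad|h(v_i,\theta)|\le1,\qquad h(v_j,\theta)\ge\epsilon/4.\tag{5}$$
A distribution $Q$ satisfies the *$(p,q)$-alternative* if at least one of the following holds.

- **(O)** $Q(h(w_i,\theta)>0)\ge p$ for some $i$.
- **(U)** $Q(h(v_i,\theta)\ge0)\le q$ for some $i$.

The first lemma turns this alternative into regret. The next two establish it for Gaussians. All three are proved in Appendix C.

**Lemma A.1.** Fix an $(n,\epsilon)$-system, and let $T\ge3n^2$ and $1/T\le q\le1/2$. Suppose that every distribution used by a sampler satisfies the $(p,q)$-alternative. Then there are an adversary offering two arms per round and an index $i$ such that, for all $\theta^*\in\Theta_i$,
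$$R(T)\ge\min\Big\{\frac{pT}{8n},\ \frac{\epsilon}{80n^2}\sqrt{\frac Tq}\Big\}.$$
If the system has no offsets, neither do the offered arms.

**Lemma A.2.** Under the assumptions of Theorem 3.1, there is an $(n,\epsilon)$-system without offsets, with $n\le3M$ and $\epsilon=1/(4n^2\log T)$, that has the following property. Every mixture of at most $M$ nondegenerate Gaussians satisfies the $(p,8Mp)$-alternative for every $p\ge1/T$.

**Lemma A.3.** Under the assumptions of Theorem 3.2, there is a $(d+1,1/\log T)$-system with the following properties. Whenever $z>0$ and $d^2z^2\le2\log T$, every nondegenerate Gaussian satisfies the $(p,q)$-alternative with
$$p=\bar\Phi(z),\qquad q=28e^{-d^2z^2/2}.$$
Moreover, each $Sv_i$ is a valid arm whose logit is at least $1$ on $\Theta_i$.

**Proof of Theorem 3.1.** Apply Lemmas A.1 and A.2 with $p=T^{-1/3}$ and $q=8MT^{-1/3}\le1/2$. The two terms in the minimum are at least $cT^{2/3}/M$ and $cT^{2/3}/(M^{9/2}\log T)$. ∎

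**Proof of Theorem 3.2.** For (a), take $z^2=2\log T/(d^2+2)$ in Lemma A.3. By Lemma D.1,
$$p\ge\frac{c\,T^{-1/(d^2+2)}}{\sqrt{\log T}},\qquad q=28T^{-d^2/(d^2+2)}\in[1/T,1/2].$$
Lemma A.1 gives the claim.

For (b), take $z^2=2\log T/(d^2+1)$. For $k\in\{0,1,\dots\}^{d+1}$, consider a history in which each $w_i$ was played $k_i$ times, always with reward zero, and every other play was of the null arm. Null plays add only a constant to $\ell_t$. The sampler therefore uses the same distribution $Q^k$ after all such histories. Note also that under any $\theta^*\in\bigcup_j\Theta_j$, the probability that a wall arm ever pays is at most $1/T$.

Suppose first that (O) holds for every $Q^k$ with $\sum_ik_i\le T/2$. Offer $\{0,w_1,\dots,w_{d+1}\}$ in every round, and take $\theta^*\in\Theta_1$. In each round $t\le T/2$, if no wall arm has paid so far, a wall arm is played with probability at least $p$. Hence $R(T)\ge cpT$.

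Otherwise, (U) holds for some such $Q^k$ and some $i$. Take $\theta^*\in\Theta_i$. Force the counts $k$ with singleton arm sets, and then offer $\{0,Sv_i\}$ in all remaining rounds. If no wall arm has paid, the sampler uses $Q^k$ until it first plays $Sv_i$. With conditional probability at least $1/2$, this does not happen in the next $\lfloor1/(2q)\rfloor$ rounds, a number between $1$ and $T/2$. Hence $R(T)\ge c/q$.

By Lemma D.1, both $pT$ and $1/q$ are at least $cT^{d^2/(d^2+1)}/(1+z)$. ∎

**Proof of Theorem 3.4.** We use only the first two coordinates. Put
$$l=\log T,\qquad b=\sigma/\sqrt{2\lambda},\qquad\tau=T/(2\lambda).$$
For $y\ge0$, let $U(y)$ be the solution of $U(1+e^U)=y$. This function is increasing, and
$$\min\{y/4,1\}\le U(y)\le\log(1+y)\le y.\tag{6}$$

Suppose the arm $se_1$ has been played $k$ times, always with reward zero, and all other plays were null. Setting the gradient to zero gives $\widehat\theta_t=(-u/s,0)$, where $u=U(ks^2/(2\lambda))$. The Hessian there is $2\lambda\,\mathrm{diag}(1+u\mu(u),1)$. The two coordinates of the sample are thus independent, with laws
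$$\mathcal N\Big(-\frac us,\ \frac{b^2}{1+u\mu(u)}\Big)\quad\text{and}\quad\mathcal N(0,b^2).$$

Take $\theta^*=(-S/4,S/2)$ and $s\in[8l/S,1]$. With probability at least $1-1/T$, the arm $se_1$ never pays. Consider two instances.

*Too much exploration.* Suppose $b\ge U(\tau s^2)\sqrt{1+U(\tau s^2)}/s$, and always offer $\{0,se_1\}$. Until $se_1$ pays, it is played in each round with probability at least $\bar\Phi(1)$. So $R(T)\ge cT$.

*Too little exploration.* Suppose $b\le U(\tau s^2/2)/(3s\sqrt l)$. Force $\lceil T/2\rceil$ plays of $se_1$, and then always offer $\{0,(e_1+e_2)/2\}$. The second arm has true logit $S/8$. If the forced plays all return zero, then until that arm is played, the sum of the sampled coordinates has mean at most $-3b\sqrt l$ and variance at most $2b^2$. The arm is then played with probability at most $T^{-2}$ per round, so again $R(T)\ge cT$.

We may therefore assume that, for all $s\in[8l/S,1]$,
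$$\frac{U(\tau s^2/2)}{3s\sqrt l}<b<\frac{U(\tau s^2)\sqrt{1+U(\tau s^2)}}{s}.\tag{7}$$
Let $s_0=1/(400l^2)$ and $s_1=s_0/(48\sqrt l)$. Both lie in this range of $s$.

If $\tau s_0^2\le1$, then by (6) the left inequality at $s_0$ gives $b>\tau s_0/(24\sqrt l)$. The right inequality at $s_1$ gives $b<2\tau s_1=\tau s_0/(24\sqrt l)$, a contradiction.

If $\tau s_0^2>1$ and $\tau\le T^4$, the left inequality at $s_0$ gives $b>16l^{3/2}$. The right inequality at $s=1$ gives $b<5l\sqrt{6l}<13l^{3/2}$, again a contradiction.

Hence $\tau>T^4$. Then $\lambda\le T^{-3}$, and the right inequality at $s=1$ yields
$$\sigma=b\sqrt{T/\tau}\le(1+\log(1+\tau))^{3/2}\tau^{-3/8}\le1/T.$$
In this case use a third instance. Take $\theta^*=e_1$, force three plays of $e_1$, and then always offer $\{0,e_1\}$. With probability at least $1/7$, exactly one of the three rewards is $1$. The first coordinate of $\widehat\theta_t$ then solves $3\mu(y)-1+2\lambda y=0$, so it lies in $[-\log2,-1/2]$. The corresponding Hessian entry is at least $2/3$. Until it is played again, the optimal arm $e_1$ is chosen with probability at most $\bar\Phi(T/4)\le T^{-2}$ per round. Thus $R(T)\ge cT$. ∎

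## B Proof of the Regret Upper Bounds

We assume $T\ge9$ and $S\le T$, since otherwise the bounds follow from $R(T)\le T$. Define
$$B=2\gamma S,\qquad\rho=\frac1{4B},\qquad\mathcal G_t=\mathcal C_t(\gamma^2),\qquad D_t(\theta)=\sum_{j<t}\big(f(a_j,\theta)-f(a_j,\theta^*)\big)^2.$$
The first lemma shows that the level sets of $L_t$ are confidence sets.

**Lemma B.1.** For each $t\le T$ there is an event $E_t$, determined by the history before round $t$, with $\mathbb P(E_t)\ge1-1/T$. On $E_t$ we have $\theta^*\in\mathcal C_t(\gamma)$, and every $\theta\in\mathcal G_t$ satisfies $D_t(\theta)\le2\gamma^2$ and $\|\theta\|\le B$.

The next lemma leaves room around $\theta^*$, even when $\theta^*$ is on the boundary of $\mathcal C_t(\gamma)$.

**Lemma B.2.** On $E_t$, we have $\theta^*+\rho A_t\mathbb B\subseteq\mathcal C_t(8\gamma)\subseteq\mathcal G_t$.

The following regret bound mirrors Lemma A.1.

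**Lemma B.3.** Suppose that $a_t$ maximizes $h(\cdot,\vartheta_t)$ over $\mathcal X_t$ for some random vector $\vartheta_t$. Let $E_t'\subseteq E_t$ be events determined by the history, with $\mathbb P(E'_t)\ge1-2/T$. Suppose that on $E_t'$, conditionally on the history and $\mathcal X_t$,
$$\mathbb P(\vartheta_t\notin\mathcal G_t)\le p,\qquad\mathbb P\big(\vartheta_t\in\mathcal G_t,\ x^\top(\vartheta_t-\theta^*)\ge0\big)\ge q\quad\text{for all }x\in\mathbb R^d.\tag{8}$$
Then $R(T)\le2+pT+3\sqrt{(9B)^{d+4}\,T/q}$.

The last two lemmas verify (8) for the posterior and for its Langevin approximation.

**Lemma B.4.** On $E_t$, a draw from $\pi_t\propto e^{-L_t/\gamma}$ satisfies (8) with $p=1/T$ and $q=q_0:=\frac14e^{-8}(\rho/d^2)^d$.

**Lemma B.5.** Use the parameters of Theorem 4.1, and suppose $T\ge C$ and $\gamma S\le T^{1/6}$. There are events $E_t'$ as in Lemma B.3 on which the conditional law of $\theta_t$ is within total variation distance $T^{-1/2}$ of $\pi_t$.

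**Proof of Theorem 4.1.** We may assume $(Cd^3S\log T)^{d+2}\le\sqrt T$, since $R(T)\le T$. For $C$ large, this implies the hypotheses of Lemma B.5 and also $q_0\ge2T^{-1/2}$. By Lemmas B.4 and B.5, condition (8) holds with $\vartheta_t=\theta_t$, $p=2T^{-1/2}$ and $q=q_0/2$. Lemma B.3 gives
$$R(T)\le2+2\sqrt T+3\sqrt{8e^8(18\gamma S)^{d+4}(8d^2\gamma S)^d\,T},$$
which implies the claim. ∎

**Proof of Theorem 4.2.** By enlarging $C_d$, we may assume that $T$ is large enough that $z\ge1$. Work on $E_t$, in the coordinates $y=A_t^{-1}(\vartheta_t-m_t)$.

If $\|y\|\le1$, then $\vartheta_t\in\mathcal G_t$. By John's theorem (Lemma D.2), $\theta^*$ has norm at most $d$ in these coordinates. By Lemma B.2, the second event in (8) therefore contains a half-ball of radius $\rho$ inside $\{\|y\|\le d+\rho\}$.

For the sampler (3), take $\vartheta_t=\theta_t$, so that $y=\xi/z$. Lemma D.1 gives $p=C_dz^de^{-z^2/2}$. Since $z^2(2d\rho+\rho^2)\le1$, the density of $y$ on the half-ball is at least $c_de^{-d^2z^2/2}$. Thus (8) holds with
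$$p=C_dz^dT^{-1/(d^2+2)},\qquad q=c_d\rho^dT^{-d^2/(d^2+2)}.$$
Lemma B.3 gives the first claim.

For the sampler (4), let $s=1+\zeta/z$. Take $\vartheta_t=\theta_t/s$ if $s>0$, and $\vartheta_t=\theta_t$ otherwise. Without offsets, this rescaling does not change the maximizing arms. When $s>0$ we have $y=\xi/(sz^3)$.

If $s\ge z^{-2}$ and $\|\xi\|\le z$, then $\|y\|\le1$. Also $\mathbb P(s<z^{-2})=\bar\Phi(z-1/z)$. By Lemma D.1 we may take $p=C_dz^dT^{-1/3}$.

The event $sz^3\in[1,2]$ says that $\zeta\in[-z+z^{-2},-z+2z^{-2}]$, and it has probability at least $cz^{-2}e^{-z^2/2}$. Given any such $s$, the density of $y$ is at least $c_d$ on $\{\|y\|\le d+1\}$. So we may take $q=c_d\rho^dz^{-2}T^{-1/3}$, and Lemma B.3 gives the second claim. ∎

## C Proof of Technical Lemmas

### C.1 Proof of Lemma A.1

Let $\Delta=1/(n\sqrt{qT})\le1$. The adversary computes $Q_t$ from the history. If (O) holds, it offers $\{0,w_i\}$ for the first index $i$ that witnesses (O). Otherwise it offers $\{0,\Delta v_i\}$ for the first index that witnesses (U).

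Let $N_i$ count the rounds in which the adversary offers either a wall arm or $\Delta v_i$. Then $\sum_iN_i\ge T$.

Let $\mathbb P_0$ be the law of the interaction when wall arms always pay zero and all other arms pay $\mathrm{Ber}(1/2)$. Choose $i$ with $\mathbb E_0N_i\ge T/n$, and fix $\theta^*\in\Theta_i$.

We bound $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\theta^*})$ by the chain rule, to which only rewards contribute. A null play contributes zero. A wall play with true logit $h$ contributes $\log(1+e^h)\le T^{-2}$. A test play contributes $\log\cosh(h/2)\le\Delta^2/8$, and it occurs with conditional probability at most $q$ in each round. Hence
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{\theta^*})\le\frac1T+\frac{qT\Delta^2}8\le\frac1{2n^2}.$$
By Pinsker's inequality, the total variation distance is at most $1/(2n)$. Since $0\le N_i\le T$, we get $\mathbb E_{\theta^*}N_i\ge T/(2n)$.

When a wall arm is offered, the conditional expected regret is at least $p/4$. When $\Delta v_i$ is offered, the null arm is played with probability at least $1/2$. Its gap is at least $\epsilon\Delta/20$, because $\mu(y)-1/2\ge y/5$ on $[0,1]$. Thus
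$$R(T)\ge\frac T{2n}\min\Big\{\frac p4,\frac{\epsilon\Delta}{40}\Big\}.\qquad∎$$

### C.2 Proof of Lemma A.2

Write $\mathbb R^d=\mathbb R\times\mathbb R^{d-1}$ and $e_0=(1,0)$. If $M=1$, let $n=2$ and let $u_1,u_2\in\mathbb R^{d-1}$ be opposite unit vectors. Otherwise let $n=2M+1$ and let $u_1,\dots,u_n$ be equally spaced unit vectors in a two-dimensional subspace of $\mathbb R^{d-1}$. In both cases $\sum_iu_i=0$.

Center $\Theta_j$ at $\frac S2(1,u_j)$, and put
$$\tilde w_i=(-1-\epsilon,u_i),\qquad\tilde v_i=\tilde w_i+2\epsilon e_0,\qquad w_i=\tilde w_i/2,\qquad v_i=\tilde v_i/S.$$
At the center of $\Theta_j$, the logit of $w_i$ is at most $-\epsilon S/4$, and that of $v_i$ is $(u_i^\top u_j-1+\epsilon)/2$. Within $\Theta_j$ these logits change by at most $1$ and $\sqrt2/S$, respectively. Since $\epsilon S\ge12\log T$, condition (5) holds.

Suppose that (O) fails for a mixture $Q$. Consider one component $\mathcal N(m,\Sigma)$, of weight $\alpha$, and write $m=(m_0,m')$. Set
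$$b_i=-\tilde w_i^\top m,\qquad z_*=\min_i\frac{b_i}{\|\tilde w_i\|_\Sigma}.$$
The failure of (O) gives $\alpha\bar\Phi(z_*)<p$.

We claim that this component contributes at most $8p$ to $Q(\tilde v_i^\top\theta\ge0)$ for all $i$, with at most one exception if $n=2$ and at most two otherwise. The lemma follows, because some index is then an exception for no component.

If $z_*<1$, then $\alpha<p/\bar\Phi(1)\le8p$, which proves the claim. Otherwise let $z=\min\{z_*,\sqrt{2\log T}\}\ge1$, so that $z\|\tilde w_i\|_\Sigma\le b_i$ for all $i$. Since $\sum_i\tilde w_i=-n(1+\epsilon)e_0$, summing and using the triangle inequality gives
$$z\|e_0\|_\Sigma\le m_0.\tag{9}$$
In particular $m_0>0$.

Next we show that, apart from the allowed exceptions,
$$b_i\ge2m_0/n^2.\tag{10}$$
For $n=2$ this follows from $b_1+b_2\ge2m_0$. For $n\ge5$, write $b_i=(1+\epsilon)m_0-\varrho\cos\phi_i$. Here $\varrho$ is the length of the projection of $m'$ onto the span of the $u_i$, and $\phi_i\in[0,\pi]$ is the angle between that projection and $u_i$. The case $\varrho=0$ is immediate. Otherwise some $\phi_i\le\pi/n$, so $b_i\ge0$ gives $\varrho\le(1+\epsilon)m_0/\cos(\pi/n)$. All but at most two indices have $\phi_i\ge2\pi/n$, and hence $\cos\phi_i\le\cos^2(\pi/n)$. For these indices,
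$$b_i\ge m_0\big(1-\cos(\pi/n)\big)\ge2m_0/n^2.$$

For an index satisfying (10), inequality (9) gives
$$\frac{-\tilde v_i^\top m}{\|\tilde v_i\|_\Sigma}\ge z\,\frac{b_i-2\epsilon m_0}{b_i+2\epsilon m_0}\ge z(1-2\epsilon n^2)=z\Big(1-\frac1{2\log T}\Big)\ge z-\frac1z.$$
By Lemma D.1, the contribution of the component is at most $8\alpha\bar\Phi(z)\le8\max\{p,1/T\}=8p$. ∎

### C.3 Proof of Lemma A.3

Let $u_1,\dots,u_{d+1}$ be the unit vertices of a regular simplex, so that $\sum_iu_i=0$ and $u_i^\top u_j=-1/d$ for $i\ne j$. Let $\epsilon=1/\log T$, center $\Theta_j$ at $Su_j/2$, and define the arms by
$$h(w_i,\theta)=-u_i^\top\theta-\frac{(1+\epsilon)S}{2d},\qquad h(v_i,\theta)=\frac{u_i^\top\theta}S-\frac{1-\epsilon}2.$$
On $\Theta_j$, the first logit is at most $1-\epsilon S/(2d)$. The second is within $1/S$ of $(u_i^\top u_j-1+\epsilon)/2$. Since $\epsilon S\ge6d\log T$, both (5) and the assertion about $Sv_i$ hold.

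Let $\theta\sim\mathcal N(m,\Sigma)$. Since the $u_i$ sum to zero, some $i$ has $u_i^\top m\le0$. Then $Y=2u_i^\top\theta/S$ is Gaussian with nonpositive mean. Let $s$ be its standard deviation.

If $sz\ge(1+\epsilon)/d$, then $\mathbb P(Y<-(1+\epsilon)/d)\ge\bar\Phi(z)$, which is (O). Otherwise,
$$\mathbb P(Y\ge1-\epsilon)\le\bar\Phi\big(dz(1-2\epsilon)\big)\le\tfrac12e^{2\epsilon d^2z^2}e^{-d^2z^2/2}\le\tfrac12e^4e^{-d^2z^2/2}\le q,$$
which is (U). ∎

### C.4 Proof of Lemma B.1

For $y,y'\in[0,1]$ we have
$$\sqrt{yy'}+\sqrt{(1-y)(1-y')}\le\sqrt{1-(y-y')^2}\le e^{-(y-y')^2/2}.$$
Conditioning on one round at a time, we obtain for each fixed $\theta$
$$\mathbb E\exp\Big(\tfrac12\big[D_t(\theta)-\ell_t(\theta)+\ell_t(\theta^*)\big]\Big)\le1.$$

Take a $1/T$-net of $4T^2\mathbb B$ with at most $(9T^3)^d\le T^{4d}$ points. Let $E_t$ be the event that the bracket is at most $10d\log T$ at every point of the net. Markov's inequality and a union bound give $\mathbb P(E_t)\ge1-1/T$.

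The bracket is $3T/2$-Lipschitz in $\theta$, and $\lambda\|\theta^*\|^2\le1$. So on $E_t$, for all $\theta\in4T^2\mathbb B$,
$$L_t(\theta)-L_t(\theta^*)\ge D_t(\theta)+\frac{\|\theta\|^2}{2S^2}-\gamma.\tag{11}$$
Outside that ball (11) holds surely, because $\ell_t\ge0$ and
$$D_t(\theta)+L_t(\theta^*)\le T+T(2S+1)+1\le8T^2\le\frac{\|\theta\|^2}{2S^2}.$$

Taking $\theta=\widehat\theta_t$ in (11) shows that $\theta^*\in\mathcal C_t(\gamma)$. For $\theta\in\mathcal G_t$, the left side of (11) is at most $\gamma^2$. Hence $D_t(\theta)+\|\theta\|^2/(2S^2)\le2\gamma^2$. ∎

### C.5 Proof of Lemma B.2

Let $\phi(s)=L_t(m_t+s(\theta^*-m_t))-L_t(\widehat\theta_t)$ and $\delta=2\rho$. On $E_t$ we have $0\le\phi\le\gamma$ on $[0,1]$, and $\delta\|\theta^*-m_t\|\le1$.

The logistic function satisfies
$$\mu'(y+u)\le e^{|u|}\mu'(y).\tag{12}$$
Therefore $\phi''(s+\delta)\le e\,\phi''(s)$ for all $s$. The second difference $\phi(s+\delta)-2\phi(s)+\phi(s-\delta)$ equals $\int_{-\delta}^\delta(\delta-|u|)\phi''(s+u)\,du$. It follows that
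$$\phi(1+\delta)-2\phi(1)+\phi(1-\delta)\le e\big[\phi(1)-2\phi(1-\delta)+\phi(1-2\delta)\big]\le2e\gamma.$$
Thus $\phi(1+\delta)\le8\gamma$, that is, $\theta^*+\delta(\theta^*-m_t)\in\mathcal C_t(8\gamma)$.

For $y\in\mathbb B$, the point $\theta^*+\delta(m_t+A_ty-\theta^*)$ lies in $\mathcal C_t(\gamma)$ by convexity. The midpoint of these two points is $\theta^*+\rho A_ty$, which therefore lies in $\mathcal C_t(8\gamma)$. Finally, $8\gamma\le\gamma^2$. ∎

### C.6 Proof of Lemma B.3

Define the width of an arm by
$$\omega_t(a)=\sup\big\{|f(a,\theta)-f(a,\theta^*)|:\ D_t(\theta)\le2\gamma^2,\ \|\theta\|\le B\big\}.$$

**Bounding the sum of squared widths:** Partition all possible arms into at most $(9B)^{d+1}$ cells, within which features differ by at most $1/(2B)$ and offsets by at most $1/2$. The logits of two arms in one cell then differ by at most $1$ on $B\mathbb B$.

For $\theta$ in the supremum, let
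$$g(a)=\int_0^1\mu'\big(h(a,\theta^*+u(\theta-\theta^*))\big)\,du\le\tfrac14,$$
so that $f(a,\theta)-f(a,\theta^*)=g(a)\,x^\top(\theta-\theta^*)$ for $a=(x,o)$. By (12), $g$ varies by at most a factor $e$ within a cell.

Write $x_j$ for the feature of $a_j$. Put $y=g(a_t)(\theta-\theta^*)$ and $V_t=I+\sum_jx_jx_j^\top$, where the sum is over those $j<t$ for which $a_j$ lies in the cell of $a_t$. Then
$$\|y\|_{V_t}^2\le B^2/4+e^2D_t(\theta)\le4B^2.$$
Since $f(a_t,\theta)-f(a_t,\theta^*)=x_t^\top y$, we get $\omega_t(a_t)^2\le4B^2\|x_t\|_{V_t^{-1}}^2$. Applying Lemma D.3 in each cell gives, surely,
$$\sum_{t\le T}\omega_t(a_t)^2\le(9B)^{d+1}\cdot4B^2\gamma\le(9B)^{d+4}.\tag{13}$$

**Bounding the regret of one round:** Work on $E_t'$, and write $\mathbb E_t$ for expectation given the history and $\mathcal X_t$. Let $a^*=(x^*,o^*)$ be an optimal arm, and let $\mathrm{gap}(a)=f(a^*,\theta^*)-f(a,\theta^*)$. Call $a\in\mathcal X_t$ *unsaturated* if $\mathrm{gap}(a)\le\omega_t(a)$. The arm $a^*$ is unsaturated. Let $\bar a$ be an unsaturated arm of smallest width.

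On the second event in (8), with $x=x^*$, we have
$$f(a_t,\theta^*)+\omega_t(a_t)\ge f(a_t,\vartheta_t)\ge f(a^*,\vartheta_t)\ge f(a^*,\theta^*).$$
So $a_t$ is unsaturated with probability at least $q$, and $q\,\omega_t(\bar a)^2\le\mathbb E_t\,\omega_t(a_t)^2$.

Whenever $\vartheta_t\in\mathcal G_t$, the inequality $f(a_t,\vartheta_t)\ge f(\bar a,\vartheta_t)$ gives $\mathrm{gap}(a_t)\le2\omega_t(\bar a)+\omega_t(a_t)$. Since gaps are at most one,
$$\mathbb E_t\,\mathrm{gap}(a_t)\le p+3\sqrt{\mathbb E_t\,\omega_t(a_t)^2/q}.$$
The complements of the events $E_t'$ contribute at most $2$ to the regret. Summing over $t$ and using the Cauchy–Schwarz inequality with (13) completes the proof. ∎

### C.7 Proof of Lemma B.4

Let $F=(L_t-L_t(\widehat\theta_t))/\gamma$ and $Z=\int e^{-F}$. Convexity gives $F(\widehat\theta_t+y/2)\le F(\widehat\theta_t+y)/2$, so $\int e^{-F/2}\le2^dZ$. By Markov's inequality,
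$$\pi_t(\mathcal G_t^c)=\pi_t(F>\gamma)\le2^de^{-\gamma/2}\le1/T.$$

Convexity also gives $\mathrm{vol}\{F\le u\}\le\max\{1,u\}^d\,\mathrm{vol}\,\mathcal C_t(\gamma)$. With Lemma D.2,
$$Z=\int_0^\infty e^{-u}\,\mathrm{vol}\{F\le u\}\,du\le(1+d!)\,d^d\,\mathrm{vol}(A_t\mathbb B)\le2d^{2d}\,\mathrm{vol}(A_t\mathbb B).$$
By Lemma B.2, the second event in (8) contains half of the ellipsoid $\theta^*+\rho A_t\mathbb B$, on which $F\le8$. Its probability is therefore at least $\frac12e^{-8}\rho^d\,\mathrm{vol}(A_t\mathbb B)/Z\ge q_0$. ∎

### C.8 Proof of Lemma B.5

We have $\|\nabla\ell_t\|\le T$ and $0\le2\eta\lambda\le1$. So one update (2) increases the expected norm of the iterate by at most $\eta T+\sqrt{2\eta\gamma d}\le1$. Since $K\le T^4$, it follows that $\mathbb E\|\theta_{t-1}\|\le T^5$. The event
$$E_t'=E_t\cap\{\|\theta_{t-1}\|\le T^6\}$$
thus has probability at least $1-2/T$. Condition on a history in $E_t'$.

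The function $F$ of Section C.7 satisfies $\alpha I\preceq\nabla^2F\preceq\Lambda I$, with $\alpha=2/(\gamma S^2)$ and $\Lambda=T/\gamma$. The update (2) is the Langevin update for $F$ with step $\tau=\gamma\eta$. Our parameters give
$$\tau\le\frac\alpha{4\Lambda^2},\qquad\alpha\tau=\frac1{2dS^4T^3},\qquad\frac{8\tau d\Lambda^2}\alpha=\frac1T.$$

After the first update of round $t$, the iterate has a law $\nu_1=\mathcal N(m,2\tau I)$. A gradient step of this size does not increase the distance to the minimizer, so $\|m-\widehat\theta_t\|\le\|\theta_{t-1}-\widehat\theta_t\|\le2T^6$. Using $F(\theta)\le\frac\Lambda2\|\theta-\widehat\theta_t\|^2$ and $Z\le(2\pi/\alpha)^{d/2}$, we find
$$\mathrm{KL}(\nu_1\|\pi_t)\le\frac d2\log\frac1{\alpha\tau}+\frac\Lambda2\big(4T^{12}+2\tau d\big)\le T^{14}.$$

Since $\alpha\tau(K-1)\ge18\log T$, Lemma D.4 bounds the divergence after the remaining $K-1$ updates by $T^{-4}+1/T\le2/T$. Pinsker's inequality gives the claim. ∎

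## D Auxiliary Lemmas

**Lemma D.1 (Gaussian tails).** For $z\ge0$,
$$\frac{c}{1+z}e^{-z^2/2}\le\bar\Phi(z)\le\tfrac12e^{-z^2/2}.$$
For $z\ge1$ and $\xi\sim\mathcal N(0,I_d)$,
$$\mathbb P(\|\xi\|>z)\le C_dz^de^{-z^2/2},\qquad\bar\Phi(z-1/z)\le8\bar\Phi(z).$$

These bounds are standard. The last holds because the normal hazard rate is increasing and is at most $z+1/z$ at $z$, so the ratio of the two tails is at most $e^2$.

**Lemma D.2 (John, 1948).** If $m+A\mathbb B$ is the ellipsoid of largest volume in a convex body $\mathcal C\subset\mathbb R^d$, then $\mathcal C\subseteq m+dA\mathbb B$.

**Lemma D.3 (Abbasi-Yadkori et al., 2011).** Let $x_1,\dots,x_n\in\mathbb B$ and $V_t=I+\sum_{j<t}x_jx_j^\top$. Then $\sum_{t\le n}\|x_t\|^2_{V_t^{-1}}\le2d\log(1+n/d)$.

**Lemma D.4 (Vempala and Wibisono, 2019, Theorem 1, strongly convex case).** Let $\pi\propto e^{-F}$ on $\mathbb R^d$, with $\alpha I\preceq\nabla^2F\preceq\Lambda I$ and $\alpha>0$. Let $0<\tau\le\alpha/(4\Lambda^2)$. Let $\nu_k$ be the law obtained from $\nu_0$ by $k$ updates $\theta\leftarrow\theta-\tau\nabla F(\theta)+\sqrt{2\tau}\,\xi$ with independent standard Gaussian vectors $\xi$. Then
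$$\mathrm{KL}(\nu_k\|\pi)\le e^{-\alpha\tau k}\,\mathrm{KL}(\nu_0\|\pi)+\frac{8\tau d\Lambda^2}\alpha.$$
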